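\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\K}{{\sf K}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\clT}{\mathcal{T}}
\newcommand{\clU}{\mathcal{U}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Sharp Admissibility Times for the Multivariable\\
Feedback Particle Filter in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain of the feedback particle filter is known to be square integrable if the posterior has a spectral gap. This paper determines what can be guaranteed when hypotheses are placed on the prior instead. The setting is an observable linear model with Gaussian noise and a non-Gaussian prior. The answer depends on one increasing function $\kappa_t$, computed from the Riccati equation.
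\begin{itemize}
\item[(i)] For every prior, some gain has a finite $q$-th moment if $q<1+\kappa_t$. Conditionally on the observations, this holds if $q(1-\kappa_t)_+^2<(1+\kappa_t)^2$.
\item[(ii)] In dimension $d\ge2$ neither critical exponent can be raised, even for smooth priors that satisfy all the standard assumptions. Such a prior can leave no admissible gain until $\kappa_t=1$ or, in the conditional sense, until $\kappa_t=3-2\sqrt2$. For $d=1$ these priors cause no such failure.
\item[(iii)] For Brownian motion observed in white noise, the two critical times are $\operatorname{arsinh}1$ and $\operatorname{arsinh}(\sqrt2-1)$. In the worst case over all priors, the mean-square gain passes from superpolynomial size to the Kalman value at time $(\frac12+o(1))\log d$.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Yang, Laugesen, Mehta and Meyn~\cite{YLMM} extended the feedback particle filter (FPF) to vector-valued signals and observations. They showed that its control input is admissible, provided the posterior satisfies four assumptions at every time. The user of a filter chooses the prior, however, and not the posterior. This paper asks how much of the theory survives when the assumptions are imposed at time zero only. We study the linear filtering problem
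\begin{subequations}\label{e:model}
\begin{align}
\ud X_t&=AX_t\ud t+\ud B_t,\qquad X_0\sim p_0,\\
\ud Z_t&=HX_t\ud t+\ud W_t,\qquad Z_0=0.
\end{align}
\end{subequations}
Here $X_t\in\R^d$ and $Z_t\in\R^m$, and the standard Wiener processes $B$, $W$ are independent of each other and of $X_0$. The pair $(A,H)$ is \emph{observable} throughout. The prior $p_0$ may be any probability measure.

Write $h(x)=Hx$. Let $p=p(\cdot,t)$ be the density of $X_t$ given $\clZ_t=\sigma(Z_s:s\le t)$, and let $\hat h=\int hp\ud x$. A particle of the FPF follows the signal dynamics, with an added input $u\ud t+\K\ud Z_t$. The $d\times m$ matrix $\K(x,t)$ and the vector $u(x,t)$ satisfy
\begin{align}
\nabla\cdot(p\K)&=-(h-\hat h)^Tp,\label{e:gain}\\
u&=-\tfrac12\K(h+\hat h)+\Omega,\label{e:u}
\end{align}
with $\Omega_l=\frac12\sum_{k,j}\K_{kj}\partial_k\K_{lj}$. Equation~\eqref{e:gain} is forced on the designer. It says that the $\ud Z_t$ term in the forward equation of a particle equals that in the Kushner--Stratonovich equation.

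In~\cite{YLMM}, a square-integrable solution of~\eqref{e:gain} is obtained from a spectral gap (Poincar\'e inequality) for $p$. The gap has since been verified for a static signal with bounded $h$~\cite{LMMR}, and under structural conditions on the model~\cite[Lemma~5.1]{PRS}. The survey~\cite[Remark~3.4]{TM} lists the general case as open. For $h(x)=x$, a solution of~\eqref{e:gain} is a Stein kernel, and square-integrable Stein kernels are also known to exist under converse weighted Poincar\'e inequalities~\cite{CFP}. Closed-form gains for finite Gaussian mixtures appear in~\cite{WL}.

The closest results concern Gaussian convolutions. Wang and Wang~\cite[Theorem~1.2]{WW} proved that $\mu*N(0,I)$ satisfies a log-Sobolev inequality if $\int e^{\kappa|x|^2/2}\ud\mu<\infty$ for some $\kappa>1$. Block, Jia, Polyanskiy and Rakhlin~\cite{BJPR} showed, using widely separated atoms, that the constant $1$ cannot be lowered. The threshold for the spectral gap of a mixture is thus theirs, as is the use of a bottleneck between two distant wells. Here we find the thresholds for the gain, and we produce the bottlenecks from a prior that has a spectral gap.

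There are four contributions.

\smallskip
\noindent{$\bullet$ \bf Gains for every prior.}
We give an explicit solution of~\eqref{e:gain} and bound its moments below two critical exponents, one unconditional and one conditional. No functional inequality is used. The unconditional bound is uniform over all priors.

\smallskip
\noindent{$\bullet$ \bf Matching counterexamples.}
For $d\ge2$ we construct priors that satisfy all four assumptions of~\cite{YLMM} and show that both exponents are sharp. The lower bounds hold for every solution of~\eqref{e:gain}, in gradient form or not. They identify the times after which admissibility is guaranteed.

\smallskip
\noindent{$\bullet$ \bf Contrast with the scalar filter.}
For $d=1$, the same assumptions on the prior give a spectral gap and a square-integrable gain at all times.

\smallskip
\noindent{$\bullet$ \bf Dependence on dimension.}
For $A=0$, $H=I$ and $\kappa_t\ge24$, the worst-case mean-square gain is $e^{\Theta(d/\kappa_t)}$, up to factors polynomial in $d$.

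\smallskip
Sec~\ref{sec:setting} introduces the two notions of admissibility and the function $\kappa_t$. The main results are stated in Sec~\ref{sec:main}, and the Brownian example is treated in Sec~\ref{sec:example}. The longer proofs are collected in the Appendix.

\section{Linear Filtering with an Arbitrary Prior}
\label{sec:setting}

\subsection{Gains and Admissibility}

A \emph{gain} at time $t$ is a $\clZ_t$-measurable, locally integrable solution of~\eqref{e:gain} in the sense of distributions. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $M[x]=x^TMx$. Inside an expectation, functions of $x$ are evaluated at $X_t$. For instance, $\E[|\K|^q\mid\clZ_t]=\int|\K|^qp\ud x$.

Admissibility is defined in~\cite{YLMM} through expectations, and is verified there through integrals against $p$. These two readings lead to different thresholds, so we keep both.

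\begin{definition}
A pair $(u,\K)$ satisfying \eqref{e:gain}--\eqref{e:u} is \emph{admissible in mean} at time $t$ if $\E[|u|+|\K|^2]<\infty$. It is \emph{conditionally admissible} if $\int(|u|+|\K|^2)p\ud x<\infty$ almost surely.
\end{definition}

The assumptions of~\cite{YLMM} on a density $e^{-G}$ are these:
\begin{itemize}
\item[\textbf{A1}] $G\in C^2$, and $|\nabla G|^2-2\Delta G\to\infty$ at infinity.
\item[\textbf{A2}] $h\in L^2(e^{-G})$.
\item[\textbf{A3}] The Hessian of $G$ is bounded.
\item[\textbf{A4}] $\nabla h\in L^2(e^{-G})$.
\end{itemize}
A prior is called \emph{regular} if it has a density satisfying A1--A4. Assumption A1 implies a spectral gap; see~\cite{YLMM,BBCG}.

\subsection{The Posterior}

Consider the Kalman--Bucy filter for a known initial state. Its covariance $P_t$ and its mean $\Phi_tX_0+b_t$ are given by
\begin{align*}
\dot P&=AP+PA^T+I-PH^THP, & P_0&=0,\\
\dot\Phi&=(A-PH^TH)\Phi, & \Phi_0&=I,\\
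\ud b&=(A-PH^TH)b\ud t+PH^T\ud Z, & b_0&=0.
\end{align*}
For $t>0$ put
\[
M_t=\int_0^t\Phi_s^TH^TH\Phi_s\ud s,\qquad J_t=\Phi_t^TP_t^{-1}\Phi_t .
\]
Both matrices are positive definite. For $M_t$, note that $H\Phi_sx\equiv0$ implies $\Phi_sx=e^{As}x$, so that $x=0$ by observability. Define
\[
Y_t=M_t^{-1}\int_0^t\Phi_s^TH^T(\ud Z_s-Hb_s\ud s).
\]
The following representation is classical~\cite{BK,Mak}.

\begin{proposition}\label{p:post}
The vector $Y_t-X_0$ has law $N(0,M_t^{-1})$ and is independent of $X_0$. The law of $X_0$ given $\clZ_t$ is
\begin{equation}\label{e:nu}
\nu(\ud x)\propto\exp\bigl(-\tfrac12M_t[x-Y_t]\bigr)\,p_0(\ud x).
\end{equation}
Moreover, $X_t=\Phi_tX_0+b_t+P_t^{1/2}N$, where $N$ is standard Gaussian and independent of $(X_0,\clZ_t)$.
\end{proposition}

To see this, condition on $X_0=x$. The innovation $Z_t-\int_0^tH(\Phi_sx+b_s)\ud s$ is then a Wiener process, which gives the law of $Y_t$. By the Cameron--Martin formula, the likelihood of $x$ is $\exp(x^TM_tY_t-\frac12M_t[x])$. The last assertion is the Kalman--Bucy theorem.

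The phrase \emph{for every observation} will mean for every value of $(Y_t,b_t)$ in these formulae.

\subsection{The Information Ratio}

The matrix $M_t$ is the Fisher information on $X_0$ carried by the observations, and $J_t$ is the further information carried by $X_t$. Their least ratio is
\begin{equation}\label{e:kappa}
\kappa_t:=\min_{x\ne0}\frac{M_t[x]}{J_t[x]} .
\end{equation}

\begin{proposition}\label{p:kappa}
On $(0,\infty)$, $J_t$ is strictly decreasing, and $\kappa_t$ increases continuously and strictly from $0$ to $\infty$.
\end{proposition}
\begin{proof}
Differentiation gives $\dot J=-\Phi^T(H^TH+P^{-2})\Phi$, while $M_t$ is nondecreasing. As $t\to0$ we have $M_t\to0$ and $tJ_t\to I$. Observability keeps $P_t$ bounded, and $\dot J\preceq-J/\|P\|$. Hence $J_t\to0$ as $t\to\infty$.
\end{proof}

There are therefore unique times $0<t_{\rm c}<t_{\rm m}$ with
\[
\kappa_{t_{\rm c}}=3-2\sqrt2,\qquad\kappa_{t_{\rm m}}=1 .
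\]

\section{Critical Exponents and Critical Times}
\label{sec:main}

Define
\[
q^*(\kappa)=\Bigl(\frac{1+\kappa}{1-\kappa}\Bigr)^2\quad\text{for }\kappa<1,
\]
and $q^*(\kappa)=\infty$ for $\kappa\ge1$. Note that $q^*(3-2\sqrt2)=2$.

\subsection{Main Results}

The first theorem gives the moments that are always available. It is proved in Appendix~\ref{a:upper}.

\begin{theorem}\label{t:upper}
Consider~\eqref{e:model} with an arbitrary prior, and let $t>0$ and $q>1$.
\begin{itemize}
\item[(i)] If $q<1+\kappa_t$, there is a smooth gain with
\[
\E[|\K|^q+|\nabla\K|^q]\le C,
\]
where $C<\infty$ depends only on $A$, $H$, $t$ and $q$.
\item[(ii)] If $q<q^*(\kappa_t)$, there is a smooth gain such that $\int(|\K|^q+|\nabla\K|^q)p\ud x<\infty$ for every observation.
\item[(iii)] If $\kappa_t\ge24$, there is a smooth gain with
\[
\bigl(\E|\K-P_tH^T|^2\bigr)^{1/2}\le8\|P_t\|\,\|H\|\,\frac d{\kappa_t}\,e^{3d/\kappa_t}.
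\]
\end{itemize}
\end{theorem}

\begin{remark}\label{r:grad}
These gains need not be gradients, but their $L^2$ bounds pass to a gain in gradient form. Project each column of $\K$ onto the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(p)$. The projection preserves~\eqref{e:gain} and fixes constant vectors. It therefore increases neither $\int|\K|^2p$ nor $\int|\K-P_tH^T|^2p$.
\end{remark}

The second theorem shows that regularity of the prior improves neither exponent. It is proved in Appendix~\ref{a:lower}.

\begin{theorem}\label{t:lower}
Consider~\eqref{e:model} with $d\ge2$, and let $T>0$ and $k>\kappa_T$. There are a $C^\infty$ regular prior and a neighborhood $\clT$ of $T$ such that the following hold for each $t\in\clT$.
\begin{itemize}
\item[(i)] Every gain has $\E|\K|^q=\infty$ for all $q\ge1+k$.
\item[(ii)] Suppose $k<1$. Then, for every observation, $p$ has no spectral gap, and every solution of~\eqref{e:gain} has $\int|\K|^qp\ud x=\infty$ for all $q\ge q^*(k)$.
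\end{itemize}
If $H$ is injective, $\clT$ can be taken to contain $(0,T]$.
\end{theorem}

The prior is concentrated along the curve $x_2=\Lambda x_1\sin(\omega\log x_1)$. Its density decreases as one moves outward along the curve, so it has no bottleneck. The Gaussian factor in~\eqref{e:nu} suppresses the wide swings of the curve much more than the places where it crosses the axis. The crossings become separate wells, and the gain has to carry mass between them.

The choice $q=2$ yields the critical times.

\begin{corollary}\label{c:times}
For the model~\eqref{e:model}:
\begin{itemize}
\item[(i)] If $t>t_{\rm m}$, every prior with a finite second moment has a pair $(u,\K)$ that is admissible in mean. If $t>t_{\rm c}$, every prior has a conditionally admissible pair.
\item[(ii)] Let $d\ge2$. If $0<T<t_{\rm m}$, some regular prior has no pair admissible in mean at any time near $T$. If $0<T<t_{\rm c}$, some regular prior has no conditionally admissible pair at any time near $T$. For injective $H$, the failure extends over all of $(0,T]$.
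\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{t:upper} and the bound $2|u|\le|\K|(|h|+|\hat h|+|\nabla\K|)$. For (ii), take $k=1$ or $k=3-2\sqrt2$ in Theorem~\ref{t:lower}.
\end{proof}

\begin{remark}\label{r:gap}
For $t>t_{\rm m}$, the theorem of Wang and Wang and~\eqref{e:subg} below give a spectral gap for every prior. By Theorem~\ref{t:lower}(ii), this time cannot be lowered for regular priors when $d\ge2$. Between $t_{\rm c}$ and $t_{\rm m}$ the gap may be absent, although a conditionally admissible pair always exists.
\end{remark}

\begin{remark}
The results concern the moment conditions that~\cite{YLMM} takes as the hypothesis of its consistency calculation. We do not revisit uniqueness for the forward equation, and we do not exclude exact filters with non-admissible gains. Integrability of $\Omega$ is proved for the gains of Theorem~\ref{t:upper}, and not for their projections. No claim is made at the critical values themselves.
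\end{remark}

\subsection{The Scalar Case}

The restriction $d\ge2$ in Theorem~\ref{t:lower} is necessary. The next result is proved in Appendix~\ref{a:scalar}.

\begin{proposition}\label{p:scalar}
Let $d=1$, $t>0$, and let the prior be regular. Then $p$ has a spectral gap for every observation, and there is a gain with $\E|\K|^2<\infty$.
\end{proposition}

\section{Example: Brownian Motion in White Noise}
\label{sec:example}

Let $A=0$ and $H=I$. Then $P_t=M_t=(\tanh t)I$ and $\Phi_t=I/\cosh t$, so that
\[
\kappa_t=\sinh^2t,\qquad t_{\rm c}\approx0.403,\qquad t_{\rm m}\approx0.881 .
\]
The unconditional critical exponent is $\cosh^2t$. For $d\ge2$, the table shows which properties hold for every regular prior.

\begin{center}\small
\begin{tabular}{l|ccc}
 & $(0,t_{\rm c})$ & $(t_{\rm c},t_{\rm m})$ & $(t_{\rm m},\infty)$\\ \hline
Conditional admissibility & no & yes & yes\\
Admissibility in mean & no & no & yes\\
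Spectral gap & no & no & yes
\end{tabular}
\end{center}

These times are the same for all $d\ge2$, but the size of the gain is not. The next theorem, proved in Appendix~\ref{a:dim}, shows that the exponential factor in Theorem~\ref{t:upper}(iii) is needed.

\begin{theorem}\label{t:dim}
Let $A=0$, $H=I$, $d\ge1$ and $t\ge t_{\rm m}$. There is a prior, a mixture of a Gaussian and finitely many atoms, for which every gain at time $t$ satisfies
\[
\E|\K|^2\ge\frac cd\exp\Bigl(\frac d{64\kappa_t}\Bigr).
\]
The constant $c>0$ is universal.
\end{theorem}

Let $d\to\infty$. At $t=(\frac12-\epsilon)\log d$, with $0<\epsilon<\frac12$, the worst-case mean-square gain is at least $\exp(c\,d^{2\epsilon})$. If instead $t-\frac12\log d\to\infty$, then Theorem~\ref{t:upper}(iii) and Remark~\ref{r:grad} apply. The mean-square distance between the gradient-form gain and the Kalman gain $(\tanh t)I$ then tends to zero, uniformly over all priors.

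\appendix

\subsection{Proof of Theorem~\ref{t:upper}}
\label{a:upper}

The subscript $t$ is dropped, and $\gamma$ denotes the standard Gaussian density. Set
\begin{align*}
\xi&=P^{-1/2}\Phi(X_0-Y),\\
U&=\xi+N=P^{-1/2}(X_t-b-\Phi Y).
\end{align*}
Let $\mu$ be the law of $\xi$ given $\clZ_t$, and $\hat\xi$ its mean. Then $U$ has conditional density $\rho=\mu*\gamma$.

Proposition~\ref{p:post} and the inequality $M\succeq\kappa J$ have two consequences, valid for every prior. First, $\xi$ is unconditionally a centered Gaussian vector with covariance at most $I/\kappa$. Second, for every observation,
\begin{equation}\label{e:subg}
\int e^{\kappa|z|^2/2}\mu(\ud z)<\infty .
\end{equation}

\smallskip\noindent\emph{Construction of the gain.}
We use a Gaussian interpolation. Fix $\varepsilon\in[0,1)$, and for $s\in[0,1]$ let
\[
\sigma_s^2=1-\varepsilon(1-s)^2,\qquad U_s=s\xi+\sigma_sN .
\]
Then $U_1=U$, while $U_0$ is independent of $(\xi,\clZ_t)$. Also $\frac{\ud}{\ud s}U_s=v_s(\xi,U_s)$, where
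\[
v_s(z,w)=z+(\sigma_s'/\sigma_s)(w-sz).
\]
Let $g_s(\cdot|z)$ be the density of $N(sz,\sigma_s^2I)$, and define
\[
\Gamma(w)=\int_0^1\!\!\int v_s(z,w)(z-\hat\xi)^Tg_s(w|z)\,\mu(\ud z)\ud s .
\]
Take $\psi\in C_c^\infty$. The vector $\E[\psi(U_s)(\xi-\hat\xi)^T\mid\clZ_t]$ vanishes at $s=0$. Integrating its derivative in $s$ gives
\[
\E[\psi(U)(\xi-\hat\xi)^T\mid\clZ_t]=\int\nabla\psi^T\Gamma\ud w .
\]
Gaussian integration by parts gives $\E[\psi(U)N^T\mid\clZ_t]=\int\nabla\psi^T\rho\ud w$. Hence $\tau=I+\Gamma/\rho$ solves $\nabla\cdot(\rho\tau)=-(w-\hat\xi)^T\rho$. In the original coordinates,
\[
\K(X_t)=P^{1/2}\tau(U)P^{1/2}H^T
\]
defines a smooth gain.

We have $|\Gamma|+|\nabla\Gamma|\le C\rho\Theta$, where $C$ depends only on $d$ and $\varepsilon$, and
\[
\rho\Theta(w)=\int_0^1\!\!\int(1+|z|+|\hat\xi|+|w|)^3g_s(w|z)\,\mu(\ud z)\ud s .
\]
The vector $\nabla\log\rho(U)=-\E[N\mid\clZ_t,U]$ has conditional moments no larger than those of $N$. By H\"older's inequality, parts (i) and (ii) follow once a moment of $\Theta(U)$ of some order greater than $q$ is bounded.

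\smallskip\noindent\emph{Proof of (i).}
Put $L_s=g_s(U|\xi)/g_1(U|\xi)$. Then
\[
\Theta(U)=\int_0^1\E\bigl[(1+|\xi|+|\hat\xi|+|U|)^3L_s\bigm|\clZ_t,U\bigr]\ud s .
\]
All moments of $\xi$, $\hat\xi$ and $U$ are bounded independently of the prior. It therefore suffices to bound $\sup_s\E L_s^r$ for one $r\in(q,1+\kappa)$.

Let $c_s=1+(r-1)\varepsilon(1-s)^2$. A Gaussian integral gives
\begin{equation}\label{e:renyi}
\E[L_s^r\mid\xi]=\frac{1}{\sigma_s^{(r-1)d}c_s^{d/2}}
\exp\Bigl(\frac{r(r-1)(1-s)^2}{c_s}\,\frac{|\xi|^2}2\Bigr).
\end{equation}
The coefficient of $|\xi|^2/2$ is largest at $s=0$, where it equals $r(r-1)/(1+(r-1)\varepsilon)$. This tends to $r-1<\kappa$ as $\varepsilon\to1$. Fix $\varepsilon<1$ for which it is below $\kappa$. Since $\E e^{a|\xi|^2/2}\le(1-a/\kappa)^{-d/2}$ for $0\le a<\kappa$, part (i) follows.

\smallskip\noindent\emph{Proof of (ii).}
Take $\varepsilon=0$, so that $g_s(w|z)=\gamma(w-sz)$. Constants may now depend on the prior and the observation, but not on $s$. Put $a=(1-\kappa)_+^2/4$. The condition $q<q^*(\kappa)$ is equivalent to $(q-1)a<\kappa$. Choose $r>q$ with $(r-1)a<\kappa$.

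For $s\in[0,1]$ we have $s(1-s)-a\le\kappa(1-s)$, and
\[
\gamma(w-sz)=\gamma(w-z)^s\gamma(w)^{1-s}e^{s(1-s)|z|^2/2}.
\]
H\"older's inequality and~\eqref{e:subg} then give
\begin{align*}
\int\gamma(w-sz)e^{-a|z|^2/2}\mu(\ud z)&\le C\gamma(w)^{1-s}\rho(w)^s\\
&\le Ce^{C|w|}\rho(w).
\end{align*}
The last step uses $\rho(w)\ge c\,\gamma(w)e^{\hat\xi\cdot w}$, which follows from Jensen's inequality. A second application of H\"older's inequality yields
\begin{multline*}
\rho(w)^{1-r}\Bigl(\int e^{|z|+|w|}\gamma(w-sz)\mu(\ud z)\Bigr)^r\\
\le Ce^{C|w|}\int\gamma(w-sz)e^{r|z|+(r-1)a|z|^2/2}\mu(\ud z).
\end{multline*}
The weight in $\Theta$ is at most $Ce^{|z|+|w|}$. Integrating in $w$ and $s$, we obtain
\[
\int\Theta^r\rho\ud w\le C\int e^{C|z|+(r-1)a|z|^2/2}\mu(\ud z),
\]
which is finite by~\eqref{e:subg}.

\smallskip\noindent\emph{Proof of (iii).}
Again take $\varepsilon=0$. Then
\[
\tau(U)-I=\int_0^1\E[\xi(\xi-\hat\xi)^TL_s\mid\clZ_t,U]\ud s .
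\]
Write $\|\cdot\|_r$ for unconditional $L^r$ norms. For $\kappa\ge24$, formula~\eqref{e:renyi} gives $\|L_s\|_4\le(1-12/\kappa)^{-d/8}\le e^{3d/\kappa}$. Moreover $\|\xi-\hat\xi\|_8\le2\|\xi\|_8$, and $\|\xi\|_8^2\le105^{1/4}d/\kappa\le4d/\kappa$. Hence $\|\tau-I\|_2\le8(d/\kappa)e^{3d/\kappa}$.\done

\subsection{Proof of Theorem~\ref{t:lower}}
\label{a:lower}

The lower bounds rest on the usual duality between flows and test functions. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

\begin{lemma}\label{l:dual}
Let $\K$ solve~\eqref{e:gain}, and let $q>1$. If $\psi$ is smooth, bounded and nonconstant, with bounded gradient, then
\[
\int|\K|^qp\ud x\ge\frac{|\Cov_p(\psi,h)|^q}{\sup|\nabla\psi|^q\,\bigl(\int_{\{\nabla\psi\ne0\}}p\ud x\bigr)^{q-1}} .
\]
\end{lemma}
\begin{proof}
We may assume $\K\in L^q(p)$. Test~\eqref{e:gain} against $\psi$ times a cutoff, and remove the cutoff. This gives $\Cov_p(\psi,h)=\int\K^T\nabla\psi\,p\ud x$. Now apply H\"older's inequality.
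\end{proof}

Fix $k_0\in(\kappa_T,k)$. It is enough to treat $q=1+k$ in (i) and $q=q^*(k)$ in (ii).

\smallskip\noindent\emph{Step 1: Coordinates.}
For linearly independent vectors $e_1,e_2$, let
\[
a_t=\min_\lambda M_t[e_1+\lambda e_2],\qquad j_t=\min_\lambda J_t[e_1+\lambda e_2].
\]
Denote the minimizing vectors by $z_t=e_1+\lambda_te_2$ and $z_t'$, respectively. The ratio $a_t/j_t$ is continuous and nondecreasing in $t$.

Let $e_1$ attain the minimum in~\eqref{e:kappa} at time $T$, so that $M_Te_1=\kappa_TJ_Te_1$. Take $e_2$ to be $M_T$-orthogonal to $e_1$. It is then also $J_T$-orthogonal to $e_1$, and $a_T/j_T=\kappa_T$. Since $H\Phi_T\ne0$, a small perturbation of the pair, keeping $M_T$-orthogonality, achieves both $a_T/j_T<k_0$ and $H\Phi_Tz_T=H\Phi_Te_1\ne0$. On a compact neighborhood $\clT$ of $T$ we then have:
\begin{itemize}
\item $a_t\le k_0j_t$;
\item $M_t/a_t$, $J_t/j_t$ and their inverses are bounded;
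\item $a_t$, $z_t$, $z_t'$, $\Phi_t$ and $1/|H\Phi_tz_t|$ are bounded.
\end{itemize}
If $H$ is injective, add $(0,T]$ to $\clT$. The three properties persist, because $M_t/t\to H^TH\succ0$, $tJ_t\to I$ and $\Phi_t\to I$ as $t\to0$.

Complete $e_1,e_2$ to a basis. In the rest of this proof, $x=(x_1,x_2,x'')$ are the coordinates in that basis, and $|x|$ is their Euclidean norm. The block $x''$ is absent if $d=2$.

The construction has a small parameter $\eta$, with $\delta=\eta^3$, and two large parameters $\Lambda$ and $L$. They are chosen in this order. The constants $c,C>0$ depend on none of them, nor on $t\in\clT$.

\smallskip\noindent\emph{Step 2: The prior.}
Let $\omega=\pi/\log(2/\delta)$ and $\langle r\rangle=(1+r^2)^{1/2}$. Choose a smooth function $s$ on $\R$ that vanishes on $(-\infty,0]$, satisfies $|s(r)|\le\Lambda|r|$, and has
\[
s(r)=\Lambda r\sin(\omega\log r),\qquad r\ge1 .
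\]
Choose $\chi_0\in C_c^\infty(\R)$ equal to $1$ on $[-\Lambda,\Lambda]$, with $|\chi_0'|\le1/(2\Lambda)$. The prior has density $e^{-G}$, where
\begin{align*}
F(x)&=x_2-\chi_0(x_2/\langle x_1\rangle)\,s(x_1),\\
G(x)&=\langle x_1\rangle^{3/2}+L\bigl(F(x)^2+|x''|^2\bigr)+\text{const}.
\end{align*}
We have $\partial_2F\ge\frac12$, and $F=0$ where $x_2=s(x_1)$. Therefore
\begin{equation}\label{e:F}
|F(x)|\ge\tfrac12|x_2-s(x_1)| .
\end{equation}
It follows that $e^{-G}$ has moments of all orders, so A2 and A4 hold.

The gradient of $F$ is bounded. Off the support of the cutoff, $D^2F=0$. On that support, $F=O(\langle x_1\rangle)$ and $D^2F=O(1/\langle x_1\rangle)$. Hence $F^2$ has a bounded Hessian, and A3 holds.

Suppose $\nabla G$ is bounded on some set. Since $\partial_2G=2LF\partial_2F$, the function $F$ is bounded there, and so is $x''$. Then $F\nabla F$ is bounded, and the formula for $\partial_1G$ shows that $x_1$ is bounded. By~\eqref{e:F}, so is $x_2$. Thus $|\nabla G|\to\infty$ at infinity, which together with A3 gives A1. Neither of these two properties depends on the basis, so the prior is regular.

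\smallskip\noindent\emph{Step 3: Two wells.}
Fix $t\in\clT$ and drop it from the notation. Take $\alpha=\frac12$ for part (i) and $\alpha=0$ for part (ii). Define $Q=3+1/k_0$ and
\begin{equation}\label{e:beta}
\begin{aligned}
\theta&=\tfrac12\bigl(1+(1-2\alpha)k_0\bigr)\in(0,1),\\
\beta&=\theta^2/k_0=(1-\theta)^2/k_0+1-2\alpha .
\end{aligned}
\end{equation}
Let $R\to\infty$ along the sequence $e^{n\pi/\omega}$, and put $V=aR^2/2$. We consider observations with $|Y-\alpha Rz|\le r_0$, where $r_0$ is arbitrary but fixed. All estimates below hold for large $R$, uniformly over such $Y$. How large $R$ must be may depend on $t$, $r_0$ and the parameters.

The points $\delta R/2$ and $R$ are consecutive zeros of $s$. Hence there is $c_\delta>0$, depending only on $\delta$, such that $|\sin(\omega\log r)|\ge c_\delta$ on $[\delta R,(1-\delta)R]$. We may also assume that $\sin(\omega\log r)$ takes every value of $[-c_\delta,c_\delta]$ on $|r-R|\le\delta R/2$. Define
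\begin{align*}
\clU&=\{|x_2-s(x_1)|\le\delta R,\ |x''|\le\delta R\},\\
D_0&=\clU\cap\{x_1\le\delta R\},\\
D_1&=\clU\cap\{x_1\ge(1-\delta)R\},
\end{align*}
and $D_2=\R^d\setminus(D_0\cup D_1)$. For $i=0,1$, let $B_i$ be the ball of radius $\eta R$ about $iRz$. Write $\tilde\nu=e^{-M[x-Y]/2}p_0$ for the measure~\eqref{e:nu} before normalization.

\begin{lemma}\label{l:wells}
The parameters $\Lambda$ and $L$ can be chosen, independently of $t\in\clT$, so that for $i=0,1$,
\begin{align}
|\log\tilde\nu(D_i)+(i-\alpha)^2V|&\le C\delta V,\label{e:w1}\\
\tilde\nu(D_i\setminus B_i)&\le e^{-(c\eta^2-C\delta)V}\tilde\nu(D_i),\label{e:w2}\\
\tilde\nu(D_2)&\le e^{-(Q-1)V}.\label{e:w3}
\end{align}
\end{lemma}
\begin{proof}
Put $\bar x=x/R$ and
\[
I(x)=(\bar x_1-\alpha)^2+a^{-1}M[e_2]\,(\bar x_2-\lambda\bar x_1)^2 .
\]
The vectors $z$ and $e_2$ are $M$-orthogonal, and $M[z]=a$. On $\clU$ this gives
\begin{equation}\label{e:I}
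\Bigl|\bigl(M[x-Y]/(2V)\bigr)^{1/2}-I(x)^{1/2}\Bigr|\le C\delta .
\end{equation}
On $D_i$ we have $(\bar x_1-\alpha)^2\ge(i-\alpha)^2+(\bar x_1-i)^2-2\delta$, and so
\[
I(x)\ge(i-\alpha)^2+c|\bar x-iz|^2-C\delta .
\]
Since $p_0$ has total mass one, this proves the upper bound on $\tilde\nu(D_i)$ in~\eqref{e:w1}. It also proves~\eqref{e:w2}, once the lower bound is known.

For the lower bound, require $\Lambda c_\delta\ge\sup_{\clT}|\lambda_t|$. Then $s(R')=\lambda R'$ for some $R'$ with $|R'-R|\le\delta R/2$, so $F(R'z)=0$. The unit balls about $0$ and $R'z$ lie in $D_0$ and $D_1$, respectively. On these balls $G=O(R^{3/2})=o(V)$ and $I\le(i-\alpha)^2+C\delta$. This gives the lower bound.

On $\clU\cap D_2$ we have $|\bar x_2-\lambda\bar x_1|\ge\Lambda\delta c_\delta-C$. Enlarge $\Lambda$ so that $I\ge Q$ there. Outside $\clU$, inequality~\eqref{e:F} gives $F^2+|x''|^2\ge\delta^2R^2/4$. Hence $p_0(\clU^c)=O(e^{-L\delta^2R^2/8})$. Choose $L$ with $L\delta^2\ge4Q\sup_{\clT}a_t$. Together with~\eqref{e:I}, these bounds give~\eqref{e:w3}.
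\end{proof}

Until Step 5, probabilities and moments are conditional on the observation. Let $w_i=\nu(D_i)$. The lemma shows that
\begin{equation}\label{e:mass}
|\log\tilde\nu(\R^d)+\alpha^2V|\le C\delta V,
\end{equation}
and therefore
\begin{equation}\label{e:weights}
\begin{gathered}
w_0\ge e^{-C\delta V},\qquad w_2\le e^{-\beta V},\\
|\log w_1+(1-2\alpha)V|\le C\delta V .
\end{gathered}
\end{equation}

For $r\ge C$ we have $\tilde\nu(|x|>rR)\le e^{-cr^2V}$. Since $\tilde\nu(D_i)\ge e^{-2V}$ for $i=0,1$, each moment of $X_0/R$ stays bounded as $R\to\infty$. This remains true after conditioning on $D_1$ or on $D_1^c$.

Take $\eta$ so small that $c\eta^2>C\delta$ in~\eqref{e:w2} and $w_2=o(w_0)$. The means of $X_0$ given $D_1$ and given $D_1^c$ then lie within $2\eta R$ of $Rz$ and $0$, respectively. As $|H\Phi z|\ge c$, it follows for small $\eta$ that
\begin{equation}\label{e:cov0}
|\Cov(1_{D_1}(X_0),HX_t)|\ge cR\,w_1(1-w_1)\ge cR\,w_0w_1 .
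\end{equation}

\smallskip\noindent\emph{Step 4: The bottleneck.}
Let $\ell(x)=z'^TJx/j$. Then $\ell(e_1)=1$ and $\ell(e_2)=0$, so $|\ell(x)-x_1|\le C\delta R$ on $\clU$. By Proposition~\ref{p:post},
\[
S:=j^{-1}z'^T\Phi^TP^{-1}(X_t-b)=\ell(X_0)+j^{-1/2}N_1,
\]
where $N_1$ is a standard Gaussian variable independent of $X_0$. Define the test function $\psi(X_t)=\chi(S-\theta R)$, and the event
\begin{multline*}
\clE=\{X_0\in D_2\}\cup\{X_0\in D_0,\ S\ge\theta R-1\}\\
\cup\{X_0\in D_1,\ S\le\theta R+1\}.
\end{multline*}
Outside $\clE$ we have $\psi=1_{D_1}(X_0)$ and $\nabla\psi=0$. Since $jR^2/2\ge V/k_0$, the Gaussian tail bound gives
\begin{align*}
\Prob(\clE)&\le w_2+e^{-(\theta-C\delta)^2V/k_0}+w_1e^{-(1-\theta-C\delta)^2V/k_0}\\
&\le e^{-(\beta-C\delta)V},
\end{align*}
where \eqref{e:beta} and \eqref{e:weights} were used.

Now $\beta>1-2\alpha$. For small $\delta$ and some large finite $r$, we thus have $\Prob(\clE)^{1-1/r}=o(w_0w_1)$. By H\"older's inequality and the moment bounds of Step 3, replacing $1_{D_1}$ by $\psi$ changes the covariance in~\eqref{e:cov0} by $o(Rw_0w_1)$. Consequently,
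\begin{equation}\label{e:cov}
|\Cov_p(\psi,h)|\ge w_0w_1,\qquad\operatorname{Var}_p\psi\ge\tfrac12w_0w_1 .
\end{equation}
The quantity $\sup|\nabla\psi|$ does not depend on $R$. Lemma~\ref{l:dual} therefore shows that every solution of~\eqref{e:gain} obeys
\begin{equation}\label{e:main}
\log\int|\K|^qp\ud x\ge\bigl((q-1)\beta-q(1-2\alpha)-C\delta\bigr)V .
\end{equation}

\smallskip\noindent\emph{Step 5: Conclusion.}
In part (i) we have $\alpha=\frac12$, $\beta=1/(4k_0)$ and $q-1=k$. The density of $Y$ is a constant multiple of $\tilde\nu(\R^d)$. By~\eqref{e:mass}, the event $|Y-Rz/2|\le1$ has probability at least $e^{-(1/4+C\delta)V}$. Hence
\[
\log\E|\K|^q\ge\Bigl(\frac k{4k_0}-\frac14-C\delta\Bigr)V .
\]
The bracket is positive for small $\delta$. Let $R\to\infty$.

In part (ii) we have $\alpha=0$, so any fixed $Y$ is covered by taking $r_0=|Y|$. For $q=q^*(k)$,
\[
\frac q{q-1}=\frac{(1+k)^2}{4k}<\frac{(1+k_0)^2}{4k_0}=\beta .
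\]
For small $\delta$, the right side of~\eqref{e:main} thus tends to infinity. Finally, $\int|\nabla\psi|^2p\ud x=O(\Prob(\clE))=o(\operatorname{Var}_p\psi)$ by~\eqref{e:cov}. This rules out a spectral gap.\done

\subsection{Proof of Proposition~\ref{p:scalar}}
\label{a:scalar}

Write $p_0(x)=e^{-G(x)}$. Assumptions A1 and A3 give $|G'|\to\infty$, and integrability forces $G'(x)\to\pm\infty$ as $x\to\pm\infty$. The potential $G+\frac12M(x-Y)^2$ has the same property and a bounded second derivative. So $\nu$ satisfies A1 and has a spectral gap. The gap survives affine maps and Gaussian convolution~\cite[Proposition~1.1]{WW}, which proves the first claim.

The behavior of $G'$ also gives
\begin{equation}\label{e:decay}
p_0(z)\le Ce^{-|z-x|}p_0(x)
\end{equation}
whenever $x$ lies between $0$ and $z$. The pair $(X_0,Y)$ has density $f(x,y)=p_0(x)g(x-y)$, where $g$ is the $N(0,1/M)$ density. Let $\hat x=\E[X_0\mid Y=y]$. Two uses of Jensen's inequality give
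\[
e^{M(\hat x-y)^2/2}\le\frac1{\int e^{-M(z-y)^2/2}p_0\ud z}\le e^{M\int(z-y)^2p_0\ud z/2}.
\]
Hence $\varpi(z):=|z-\hat x|\le C(1+|z|+|y|)$. Define
\[
\tau(x,y)=\frac1{f(x,y)}\int_x^\infty(z-\hat x)f(z,y)\ud z .
\]
Integration by parts in $X_0$ and in $N$ shows that
\[
\K=\bigl(P+\Phi^2\,\E[\tau(X_0,Y)\mid\clZ_t,X_t]\bigr)H^T
\]
is a gain. It remains to prove that $\tau^2f$ is integrable.

Let $I_\pm$ be the integral of $\varpi(z)f(z,y)$ over $\pm(z-x)>0$. Then $|\tau|f\le\min(I_-,I_+)$. If $x\ge\max(0,y)$, inequality~\eqref{e:decay} gives $|\tau|\le C(1+|x|+|y|)$. The same holds if $x\le\min(0,y)$.

If $0<x<y$, then $g(z-y)\le Cg(z-x)g(x-y)$ for $z<x$. Use this in $I_-$, and~\eqref{e:decay} in $I_+$, to obtain
\begin{multline*}
\tau^2f\le\frac{I_-I_+}f\le C\int\varpi(z)p_0(z)g(z-x)\ud z\\
\times\int\varpi(z')e^{-|z'-x|}g(z'-y)\ud z' .
\end{multline*}
The right side is integrable in $(x,y)$, since $p_0$ has all moments. The case $y<x<0$ is symmetric.\done

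\subsection{Proof of Theorem~\ref{t:dim}}
\label{a:dim}

We use Shannon's random coding method. Let $\xi=P^{-1/2}\Phi X_0$, $y=P^{-1/2}\Phi Y$ and $U=\xi+N$. Then $y-\xi\sim N(0,I/\kappa)$. In these coordinates a gain has the form $(\tanh t)\tau$, where $\tau$ solves~\eqref{e:gain} for the conditional density $\rho$ of $U$, with $h$ the identity. Since $\tanh^2t\ge\frac12$, it suffices to bound $\E|\tau|^2$ from below.

If $\tau\in L^2(\rho)$, linear test functions give $\int\tau\rho=\Cov(U\mid\clZ_t)\succeq I$. So $\E|\tau|^2\ge1$ always. We may therefore assume that $d\ge16\kappa$ and that $d$ exceeds a universal constant.

Let $\gamma_0=N(0,I/\kappa)$, and draw $x_1,\dots,x_n$ independently from $\gamma_0$. Give $\xi$ the prior
\[
\frac12\gamma_0+\frac1{2n}\sum_{i=1}^n\delta_{x_i}.
\]
Let $\ell(x)$ be the ratio of the densities of $N(x,I/\kappa)$ and $N(0,2I/\kappa)$ at $y$. Then $\ell\gamma_0=\gamma_y:=N(y/2,I/(2\kappa))$. The posterior of $\xi$ is proportional to
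\begin{equation}\label{e:code}
\gamma_y+\frac{\ell(x_1)}n\delta_{x_1}+\nu',\qquad\nu'=\frac1n\sum_{i\ge2}\ell(x_i)\delta_{x_i}.
\end{equation}
We average the least value of $\int|\tau|^2\rho$ over the atoms and the observation. This value is symmetric in the atoms, so conditioning on $\xi=x_1$ costs only a factor $\frac12$. After this conditioning, $(x_1,y)$ is Gaussian, its law does not depend on $n$, and it is independent of the other atoms.

Put $D=|x_1-y/2|$. Then $2\kappa D^2$ has the $\chi^2_d$ law. Also, $\log\ell(x_1)$ is a sum of $d$ i.i.d.\ terms of mean $\frac12\log2$, whose law does not depend on $\kappa$. For large $d$, with probability at least $\frac12$, we thus have $D^2\ge d/(4\kappa)$ and $1\le\ell(x_1)<2^d$. Consequently, for some $n\in\{1,2,4,\dots,2^{d-1}\}$, the event
\begin{equation}\label{e:event}
D^2\ge d/(4\kappa),\qquad n\le\ell(x_1)<2n
\end{equation}
has probability at least $1/(2d)$. Fix this $n$, and note that $D\ge2$ on the event.

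Let $S=(x_1-y/2)\cdot(U-y/2)/D$ and $\psi=\chi(S-D/2)$. Under the component $\delta_{x_1}$ of~\eqref{e:code}, $S\sim N(D,1)$. Under $\gamma_y$, it is a centered Gaussian of variance at most $\frac32$. Let $f(x)$ be the probability that $|S-D/2|\le1$ when $U\sim N(x,I)$. Then
\[
f(x_1)+\gamma_y(f)\le Ce^{-D^2/16}.
\]

Given $(x_1,y)$, the random measure $\nu'$ has mean at most $\gamma_y$. By Markov's inequality, with conditional probability at least $\frac12$ we have both $\nu'(\R^d)\le4$ and $\nu'(f)\le4\gamma_y(f)$.

Suppose that these two bounds and~\eqref{e:event} hold. The total mass in~\eqref{e:code} then lies between $1$ and $7$. So $\{\nabla\psi\ne0\}$ has posterior probability at most $Ce^{-D^2/16}$. Each of $\{S\ge D/2+1\}$ and $\{S\le D/2-1\}$ has posterior probability at least $\frac1{14}$. As $\psi$ is nondecreasing in $S$, it follows that $\Cov_\rho(\psi,S)\ge2/14^2$. Lemma~\ref{l:dual} gives
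\[
\int|\tau|^2\rho\ge c\,e^{D^2/16}\ge c\,e^{d/(64\kappa)} .
\]
The average over the atoms and the observation is therefore at least $c\,e^{d/(64\kappa)}/(8d)$. Some choice of the atoms attains this bound.\done

\end{document}
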